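# The Length of Counterexamples in Distributional Learning with a Minimally Adequate Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark (2010) showed that congruential context-free languages can be learned from membership and equivalence queries, in time polynomial in the size of the target and the length of the longest counterexample. We ask how long the counterexamples have to be. Between two congruential grammars they are short: we decide equivalence, and find a counterexample, in time polynomial in the size and thickness of the grammars. For the hypotheses of Clark's algorithm there is no computable bound at all, however helpfully the counterexamples are chosen, and no algorithm can act as its teacher.

## 1 Introduction

The running time of Angluin's LSTAR algorithm [1] depends on the length $\ell$ of the longest counterexample. For finite automata this parameter is harmless. Two inequivalent deterministic automata differ on a string shorter than their total number of states [2], and such a string is easy to find. A teacher who knows the target can therefore make the whole dialogue polynomial.

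Clark [3] extended LSTAR to *congruential* context-free grammars, in which all the strings derived from one non-terminal are syntactically congruent. His bound also contains $\ell$. It must do so, since the shortest string derived from a non-terminal can be exponentially long. That effect is measured by the *thickness* of the grammar [4]. Is thickness the only reason for long counterexamples, or does $\ell$ hide a further cost?

Equivalence is known to be decidable for NTS grammars [5], for pre-NTS grammars [6] and, by a result of Kanazawa and Kappé [7], for all congruential grammars. The last procedure constructs pushdown automata with exponentially many states and then tests them for equivalence. It also does not apply to Clark's hypotheses, which need not be congruential. Kanazawa and Kappé ask whether it can be extended to them.

In this paper we show that the answer to our question depends on the hypothesis. If it is congruential, thickness is the only reason: a counterexample can be found in deterministic time polynomial in size and thickness (Sections 3 and 4). The main step is a polynomial determinisation of a two-tape automaton that reads contexts. If hypotheses are built from an observation table as in Clark's algorithm (Section 5), there are targets of small thickness on which *every* teacher must give a counterexample exceeding any prescribed computable bound (Section 6). In particular, the extension that Kanazawa and Kappé ask about does not exist.

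## 2 Notation

We write $\lambda$ for the empty string, $x^R$ for the reversal of $x$, and $Sub(x)$ for its set of substrings. For $L\subseteq\Sigma^*$, the set of contexts of $u$ is $C_L(u)=\{(l,r)\mid lur\in L\}$. We write $u\equiv_L v$ if $C_L(u)=C_L(v)$; this relation is compatible with concatenation. A context *separates* $u$ and $v$ if it belongs to exactly one of the two sets.

### 2.1 Grammars

A grammar $G=\langle\Sigma,V,P,I\rangle$ has a set $I$ of initial symbols and productions of the forms $N\to AB$, $N\to a$ and $N\to\lambda$. Its size $|G|$ includes the alphabet. We assume that each non-terminal $N$ generates a non-empty set $L(G,N)$. The grammar is *congruential* if each $L(G,N)$ lies within one class of $\equiv_{L(G)}$. NTS and pre-NTS grammars are congruential, and remain so when binarised [3,7].

Let $\theta(N)$ be the least string of $L(G,N)$ in length-lexicographic order. The *thickness* $t(G)$ is the maximum of 1 and the lengths $|\theta(N)|$. The strings $\theta(N)$ can be computed in time polynomial in $|G|$ and $t(G)$ by the usual fixed-point iteration.

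### 2.2 Two-Tape Automata

A two-tape automaton is a finite automaton whose transitions are labelled $(a,\lambda)$ or $(\lambda,a)$, where $a$ is a letter. Labels are concatenated componentwise. A pair $(x,y)$ *leads to* $q$ if it labels a path from an initial state to $q$, and is accepted if it leads to an accepting state.

The automaton is *deterministic* if it has one initial state, and each state reads from only one tape, with at most one transition per letter. A deterministic automaton *recognises* a relation $C$ if it accepts exactly the pairs $(x\#,y\#)$ with $(x,y)\in C$, where $\#$ is an end marker. We use two published results.

- Equivalence of deterministic two-tape automata is decidable in polynomial time (Friedman and Greibach [8]).
- Two inequivalent deterministic two-tape automata with $n$ states in total differ on a pair of total length less than $n$ (Harju and Karhumäki [9]; see [10, Theorem 2]).

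It follows that such a pair can be found in polynomial time. Prescribing the length and a prefix of each tape is a product construction that preserves determinism. So we can try all pairs of lengths, and then fix the letters one at a time while keeping the automata inequivalent.

## 3 Congruential Automata

The *residual* of a relation $C$ by a pair $(x,y)$ is
$$C/(x,y)=\{(x',y')\mid (xx',yy')\in C\}.$$

**Definition 1.** *A two-tape automaton accepting $C$ is* congruential *if any two pairs that lead to the same state give the same residual of $C$.*

Throughout this section $\mathcal A$ is such an automaton, with $m\geq 1$ states, all reachable. Let $C_q$ be the residual belonging to the state $q$. If there is a transition from $p$ to $q$ with label $\alpha$, then $C_q=C_p/\alpha$. For each $q$ fix a pair $(x_q,y_q)$, of total length less than $m$, that leads to $q$.

A state need not accept every pair in its residual, so we cannot determinise $\mathcal A$ by choosing transitions arbitrarily. However, progress is always possible by reading from just one of the tapes.

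**Lemma 1.** *Let $(x,y)\in C_q$ and $(x,y)\neq(\lambda,\lambda)$. Then either $(x_qx',y_q)$ leads to some state for a non-empty prefix $x'$ of $x$, or $(x_q,y_qy')$ leads to some state for a non-empty prefix $y'$ of $y$.*

*Proof.* Take an accepting path for $(x_qx,y_qy)$, and record after each step how many letters have been read from each tape. This gives a lattice path from $(0,0)$ with unit steps.

Let $o=(|x_q|,|y_q|)$. Consider the first point of the path that is componentwise at least $o$ and is different from $o$. It exists, since the last point qualifies. If it exceeded $o$ in both coordinates, its predecessor would qualify too. So it agrees with $o$ in one coordinate and exceeds it in the other. ∎

Next we show that these one-tape moves can be detected by small deterministic automata. We state the lemma for the second tape. Exchanging the tapes gives automata $J_1(q)$ with the symmetric properties.

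**Lemma 2.** *For each $q$ we can construct in polynomial time a partial DFA $J_2(q)$ with at most $m^2$ states, some of which are marked with a state of $\mathcal A$, such that:*

1. *if $y$ and $y'$ lead to the same state, then $C_q/(\lambda,y)=C_q/(\lambda,y')$;*
2. *if $y$ leads to a state marked $p$, then $C_q/(\lambda,y)=C_p$;*
3. *if $(x_q,y_qy)$ leads to some state of $\mathcal A$, then $y$ leads to a marked state.*

*Proof.* Write $x_q=a_1\cdots a_h$. We first build a non-deterministic automaton whose states are the pairs $(p,k)$, with $p$ a state of $\mathcal A$ and $0\le k\le h$. The state $(p,k)$ is initial if $(a_1\cdots a_k,y_q)$ leads to $p$, which we test by dynamic programming. A transition from $p$ to $p'$ labelled $(\lambda,b)$ gives $b$-transitions from $(p,k)$ to $(p',k)$. One labelled $(a_{k+1},\lambda)$ gives a silent transition from $(p,k)$ to $(p',k+1)$.

Associate with $(p,k)$ the relation
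$$E(p,k)=C_p/(a_{k+1}\cdots a_h,\lambda).$$
Every initial state has $E=C_q$. A silent transition preserves $E$. A $b$-transition changes $E$ into $E/(\lambda,b)$, because residuals on different tapes commute.

Now fold the automaton, as in [11]. Merge all initial states. Merge the two ends of every silent transition, and delete the transition. Then, as long as some state has two distinct successors under the same letter, merge them. Every merge joins states with the same $E$, although we never compute $E$.

The result is a partial DFA in which the state reached by $y$ has $E=C_q/(\lambda,y)$. This gives (1). If a merged state contains pairs of the form $(p,h)$, mark it with one such $p$. Since $E(p,h)=C_p$, this gives (2).

For (3), cut the given path of $\mathcal A$ at a moment when exactly $y_q$ has been read from the second tape. The remainder gives a path labelled $y$ from an initial state to some $(p,h)$. Folding preserves this path. ∎

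One difficulty remains. We may run $J_1(q)$ for a long time before learning that we should have read the other tape, and we cannot move back. Instead we put back a short string with the same effect. For each reachable state $s$ of $J_1(q)$, fix a shortest string $e(q,s)$ that leads to $s$. Algorithm 1 holds such strings in a buffer $\beta$ in front of the first tape.

To *run* $J_i(q)$ means to start it in its initial state and feed it letters until a transition takes it into a marked state (success), or until it cannot continue (failure). A letter for which it has no transition is not consumed.

```
q ← an initial state of A;  β ← λ
while β or the unread part of either tape is non-empty do
    run J₁(q) on β followed by the unread part of tape 1
    if the run succeeds then
        q ← the mark reached;  β ← the unconsumed part of β
    else
        if the run consumed all of β and stopped in state s then
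            β ← e(q,s)
        else
            leave β as it was before the run
        run J₂(q) on the unread part of tape 2
        if the run succeeds then q ← the mark reached else reject
accept if (λ,λ) ∈ C_q, and otherwise reject
```
**Algorithm 1.** Recognising $C$

**Proposition 1.** *From a congruential two-tape automaton accepting $C$ we can construct, in polynomial time, a deterministic two-tape automaton recognising $C$.*

*Proof.* Let $x,y$ be the unread parts of the tapes, without end markers. We claim that at the start of each iteration, the input is in $C$ if and only if $(\beta x,y)\in C_q$.

Initially $C_q=C$. A successful run preserves the claim by Lemma 2(2). Replacing the consumed string by $e(q,s)$ preserves it by Lemma 2(1). If $(\beta x,y)\in C_q$ at the start of an iteration, one of the two runs succeeds, by Lemma 1 and Lemma 2(3). So a rejection inside the loop is correct, and so is the final answer.

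The string $e(q,s)$ is no longer than the string it replaces, and a successful run consumes at least one letter. Hence $|\beta x|+|y|$ decreases with every completed iteration, and the algorithm halts.

The buffer is always a suffix of one of at most $m^3$ strings of length less than $m^2$. Besides $\beta$ and a position in it, the algorithm stores $q$, a state of some $J_i(q)$, its place in the program, and one symbol of look-ahead for each tape. It therefore has polynomially many control states. The final test can be precomputed, since it asks whether $\mathcal A$ accepts $(x_q,y_q)$.

As the algorithm always halts, no reachable cycle of control states avoids reading a tape. Contracting the steps that read nothing gives the required automaton. When it accepts, both end markers have been read as look-ahead. ∎

## 4 Separating Contexts

Let $G$ be congruential and $L=L(G)$. We use the rewriting system of [6,7]. Extend $\theta$ to a morphism that fixes terminals. Each production $N\to\alpha$ with $\theta(\alpha)\ne\theta(N)$ gives a *rule*, which rewrites $\theta(\alpha)$ as $\theta(N)$. A string is *irreducible* if no rule applies to any of its substrings.

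**Lemma 3** ([7]). *Every $w\in L(G,N)$ rewrites to $\theta(N)$; in particular, if $w$ is irreducible then $w=\theta(N)$. Every string is congruent to an irreducible string.*

*Proof.* The first claim follows by induction on the derivation. For the second, each rewriting step decreases the string in length-lexicographic order, and the two sides of a rule are congruent. ∎

Consequently $u\equiv_L v$ if and only if $R(u)=R(v)$, where
$$R(u)=\{(x^R,y)\mid x,y\text{ are irreducible and }xuy\in L\}.$$

### 4.1 Construction of the Automaton

**Lemma 4.** *A congruential two-tape automaton accepting $R(u)$ can be constructed in time polynomial in $|G|$, $t(G)$ and $|u|$.*

*Proof.* Let $\Phi=Sub(u)\cup\bigcup_{N}Sub(\theta(N))$. Let $W=\Phi^5$ be the set of concatenations of five members of $\Phi$; note that $\lambda\in\Phi$. Define an automaton $\mathcal B$ with state set $W$, initial state $u$ and accepting states $W\cap L$. It has the following transitions, whenever both ends are in $W$:

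- from $z$ to $az$, labelled $(a,\lambda)$;
- from $z$ to $za$, labelled $(\lambda,a)$;
- a silent transition from $z_1fz_2$ to $z_1\theta(N)z_2$, for $f\in L(G,N)$.

All of these can be found by parsing. By induction on paths,
$$\text{if }(x^R,y)\text{ leads to }z,\text{ then }xuy\equiv_L z.\tag{1}$$
So $\mathcal B$ accepts $(x^R,y)$ only if $xuy\in L$.

We show the converse for irreducible $x$ and $y$. Fix a derivation tree of $w=xuy$. Call a node spanning positions $i$ to $j$ *central* if $i<|x|<j$ or $i<|xu|<j$. Ancestors of central nodes are central, and the central nodes lie on at most two branches, one for each end of $u$. The yield of any other node lies within $x$, within $u$ or within $y$.

If the root is not central, then $w$ equals $x$, $u$ or $y$, so $w\in\Phi$ by Lemma 3. In this case $\mathcal B$ simply reads its input, passing through substrings of $w$, and accepts.

Otherwise we process the central nodes one at a time, children before parents. At any moment there are at most two topmost processed nodes. Their yields, together with the occurrence of $u$, cover a contiguous segment of $w$. We maintain the following invariant:

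> $\mathcal B$ has read exactly the letters of $x$ and $y$ in this segment. Its state is the segment with the yield of each topmost processed node replaced by $\theta$ of that node's label.

Such a state is a substring of $u$ with at most one string $\theta(N)$ on each side, so it belongs to $\Phi^3$. The invariant holds initially.

Let $\nu$ be the next node. Its yield has at least two letters, so its production has the form $N\to AB$. A central child of $\nu$ is a topmost processed node, and appears in the state as $\theta$ of its label. A non-central child has no processed ancestor or descendant, so its yield is disjoint from those of the processed nodes. If that yield is non-empty, there are two possibilities. Either it lies within $u$ and appears unchanged in the state, or it lies within $x$ or $y$ and is wholly unread. In the latter case it equals $\theta$ of the child's label, by Lemma 3.

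Since $\nu$ is central, its span extends the segment by at most one unread child on each side. Let $\mathcal B$ read these children. It passes only through states in $\Phi\,\Phi^3\,\Phi=W$. The part of the state corresponding to $\nu$ now belongs to $L(G,A)L(G,B)\subseteq L(G,N)$. A silent transition replaces it by $\theta(N)$ and restores the invariant. After the root has been processed, the whole input has been read and the state is $\theta(S)\in L$ for some $S\in I$.

Finally, eliminate silent transitions by the usual closure, which preserves (1). There are DFAs $D_1$ and $D_2$, each with $O(|G|\,t(G))$ states, accepting the reversals of irreducible strings and the irreducible strings respectively [12]. Take the product with $D_1$ on the first tape and $D_2$ on the second. The product accepts exactly $R(u)$.

Suppose a pair leads to the product state $(z,\sigma,\tau)$. By (1), its residual consists of the pairs $(x'^R,y')$ such that $D_1$ accepts $x'^R$ from $\sigma$, $D_2$ accepts $y'$ from $\tau$, and $x'zy'\in L$. This depends only on the state, so the product is congruential. ∎

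### 4.2 Congruence and Equivalence

**Theorem 1.** *Given a congruential grammar $G$ and strings $u,v$, we can decide whether $u\equiv_{L(G)}v$, and find a separating context if not, in deterministic time polynomial in $|G|$, $t(G)$, $|u|$ and $|v|$.*

*Proof.* Lemma 4 and Proposition 1 give deterministic automata recognising $R(u)$ and $R(v)$. Compare them as in Section 2.2. A pair $(x^R,y)$ belonging to just one of the relations gives the separating context $(x,y)$. ∎

The step from congruence to equivalence follows [5,7].

**Theorem 2.** *Given congruential grammars $G_1,G_2$, we can decide whether $L(G_1)=L(G_2)$, and write down a string in the symmetric difference if not, in deterministic time polynomial in their sizes and thicknesses. In particular, the shortest counterexample has length polynomial in these parameters.*

*Proof.* Let $L_i=L(G_i)$. For each rule of $G_1$, rewriting $u$ as $v$, use Theorem 1 to test whether $u\equiv_{L_2}v$. Both strings have length at most $2t(G_1)$. If $(x,y)$ separates them, then exactly one of $xuy$ and $xvy$ is in $L_2$, while both or neither are in $L_1$. So one of them is a counterexample, and parsing tells us which.

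For each initial symbol $S$ of $G_1$, also test whether $\theta(S)\in L_2$. If not, $\theta(S)$ is a counterexample.

Suppose all the tests succeed. Every $w\in L_1$ rewrites to some $\theta(S)\in L_2$, by steps that preserve membership in $L_2$. Hence $L_1\subseteq L_2$. Now repeat with the grammars exchanged. ∎

Thickness cannot be omitted from the length bound. The languages $\{a^{2^n}\}$ and $\{a^{2^{n+1}}\}$ have congruential grammars with $O(n)$ productions.

## 5 Observation Tables

We recall the hypotheses of [3]. Let $K$ be a finite set of strings containing $\lambda$, and $F$ a finite set of contexts containing $(\lambda,\lambda)$. Write $u\sim_F v$ if no context in $F$ separates $u$ and $v$ with respect to the target $L$.

The grammar $H(K,F)$ has as non-terminals the $\sim_F$-classes $\langle k\rangle$ of $K$. Its productions are $\langle k\rangle\to\langle u\rangle\langle v\rangle$ for $k,u,v\in K$ with $k\sim_F uv$, and $\langle a\rangle\to a$ for $a\in K\cap(\Sigma\cup\{\lambda\})$. Its initial symbols are the classes of strings in $K\cap L$.

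Let $G$ be a congruential grammar for $L$. The following is a form of Lemma 4 of [3].

**Lemma 5.** *Let $w\in L$. Suppose $K$ contains the letters of $w$, and a string $k_N\in L(G,N)$ for every non-terminal $N$ used in some fixed derivation of $w$. Then $H(K,F)$ generates $w$, whatever $F$ is.*

*Proof.* Replace each $N$ in the derivation by $\langle k_N\rangle$. A production $N\to AB$ gives $k_N\equiv_L k_Ak_B$. A production $N\to a$, with $a$ a letter or $\lambda$, gives $k_N\equiv_L a$. So every step becomes a production of $H(K,F)$, and the root becomes an initial symbol. ∎

Theorem 1 shows that a small correct table can always be computed from the target. This is a polynomial version of Lemma 6 of [3].

**Corollary 1.** *In time polynomial in $|G|$, $t(G)$ and the total length of $K$, we can compute a set $F_0$ such that $L(H(K,F))\subseteq L$ for all $F\supseteq F_0$. If $K$ includes $\Sigma\cup\theta(V)$, then these grammars are congruential and generate $L$.*

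*Proof.* Let $F_0$ contain $(\lambda,\lambda)$ and a separating context for each non-congruent pair in $KK$. Then $\sim_F$ and $\equiv_L$ agree on $KK$. By induction, every string derived from $\langle k\rangle$ is congruent to $k$. Together with Lemma 5 this proves both claims. ∎

A teacher may nevertheless be unable to lead the learner to such a table. To prove this we need only two properties of the learner.

**Definition 2.** *A* table learner *is one whose hypotheses have the form $H(K,F)$, where at each query:*

1. *$K$ consists of $\lambda$, a fixed and possibly empty set of letters, and all substrings of the positive counterexamples received so far;*
2. *every context in $F$, except possibly $(\lambda,\lambda)$, belongs to $C_L(k)$ for some $k\in K$.*

The second condition excludes only contexts that give every non-terminal the entry 0.

**Lemma 6.** *Clark's learner LearnCFG (Algorithm 5 of [3]) is a table learner, with or without the procedure MakeConsistent.*

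*Proof.* The first condition is immediate, whether $K$ starts as $\{\lambda\}$ or as $\Sigma\cup\{\lambda\}$. Since $K$ only grows, it suffices to check the second when a context is added. We use the notation of [3].

We claim that in every call FindContext$(X,(l,r),w)$, some member of $K\cap X$ has the context $(l,r)$. This holds in the outermost call, where $X$ is initial and the context is $(\lambda,\lambda)$. If the call does not return $(l,r)$, then $(l,r)$ does not split $X$. So $lu'v'r\in L$ for the chosen $u'\in K\cap Y$ and $v'\in K\cap Z$. The next call is either on $Y$ with $(l,vr)$, after checking that $lu'vr\in L$, or on $Z$ with $(lu',r)$. These are contexts of $u'$ and $v'$ respectively, which proves the claim.

MakeConsistent adds $(l,v_2r)$ only when $lu_1v_2r\in L$, and $(lu_1,r)$ only when $lu_1v_1r\in L$. Here $u_1,v_1\in K$. ∎

## 6 Long Counterexamples

We construct targets on which a table learner believes a false production, and can refute it only by solving an instance of the Post correspondence problem. An instance consists of two morphisms $g,h:\Delta^*\to\Delta^*$. A *solution* is a non-empty string $s$ with $g(s)=h(s)$. Whether a solution exists is undecidable [13].

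### 6.1 Construction of the Target

Using an idea that goes back to Rabin and Scott [14], take deterministic two-tape automata $M_1$ and $M_2$ recognising
$$\{(s,g(s))\mid s\ne\lambda\}\qquad\text{and}\qquad\{(s,s')\mid s'\ne h(s)\}.$$
Each reads a letter from the first tape and compares its image with the second tape. We take the state sets to be disjoint and all states reachable, with initial states $q_1$ and $q_2$. Let $\rho_1$ and $\rho_2$ be the accepted relations, end markers included. Then
$$\rho_1\setminus\rho_2=\{(s\#,g(s)\#)\mid s\text{ is a solution}\}.\tag{2}$$

Let $n$ be the total number of states plus $|\Delta|+3$, and put $d=n+2$. Then $d^2>n+2d$. For $1\le i,j\le d$ introduce new letters $a_i$, $b_j$ and $c_{ij}$. The target is $L=L'\cup L''$, where $i$ and $j$ range over all values in
$$L'=\{x^R\,a_ic_{ij}b_j\,y\mid (x,y)\in\rho_1\},\qquad L''=\{x^R\,a_ia_ib_jb_j\,y\mid (x,y)\in\rho_2\}.$$
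We call the block of new letters in a string its *core*.

The grammar $G_{g,h}$ has one non-terminal for each letter, which generates only that letter and which we denote by the letter itself. Its other non-terminals are $A$, $B$, the $D_i$, and the states of $M_1$ and $M_2$. For all $i,j$ it has the productions
$$q_1\to a_iD_i,\quad D_i\to c_{ij}b_j,\qquad q_2\to AB,\quad A\to a_ia_i,\quad B\to b_jb_j.$$
A transition from $q$ to $q'$ contributes $q'\to e\,q$ if it is labelled $(e,\lambda)$, and $q'\to q\,e$ if it is labelled $(\lambda,e)$. The initial symbols are the accepting states.

**Lemma 7.** *$G_{g,h}$ is a congruential grammar for $L$, and its thickness is at most its size.*

*Proof.* A state $q$ of $M_k$ generates exactly the strings $x^R\gamma y$, where $(x,y)$ leads to $q$ and $\gamma$ is a core of the corresponding kind. This gives the language and the bound on thickness.

The contexts of such a string are the pairs $(x'^R,y')$ with $(xx',yy')\in\rho_k$. Since $M_k$ is deterministic, any path from $q_k$ labelled $(xx',yy')$ begins with the path labelled $(x,y)$. So the condition says that $(x',y')$ is accepted from $q$, and it depends only on $q$.

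The contexts of $c_{ij}b_j$ are the pairs $(x^Ra_i,y)$ with $(x,y)\in\rho_1$, independently of $j$. The contexts of $a_ia_i$ are the pairs $(x^R,b_jb_jy)$ with $j$ arbitrary and $(x,y)\in\rho_2$, independently of $i$. The case of $b_jb_j$ is symmetric. The remaining non-terminals generate one string each. ∎

### 6.2 Proof of the Lower Bound

**Lemma 8.** *Suppose the instance has a solution, and a table learner reaches a correct hypothesis $H(K,F)$ for $L$. Then, whichever counterexamples it received, $F$ contains a context $(\#s^Ra_i,\;b_j\,g(s)\#)$ in which $s$ is a solution.*

*Proof.* Derivations of strings in $L''$ use at most $n+2d$ non-terminals altogether. By Lemma 5, the derivation of a positive counterexample uses a non-terminal that has no string in the current $K$. (Missing letters are included in this, since each letter has its own non-terminal.) After the counterexample, that non-terminal has a string in $K$. So at most $n+2d$ positive counterexamples come from $L''$.

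Each of these contains exactly one substring of the form $a_ib_j$, and strings of $L'$ contain none. Since $d^2>n+2d$, some $z=a_ib_j$ is not in the final $K$. Fix these $i,j$, and put $c=c_{ij}$.

Take $(x_0,y_0)\in\rho_1\setminus\rho_2$. The hypothesis generates $x_0^Ra_icb_jy_0$. Hence $a_i,c,b_j\in K$, and the derivation uses the production $\langle c\rangle\to c$. If $c\sim_F z$, the hypothesis would also have the production $\langle c\rangle\to\langle a_i\rangle\langle b_j\rangle$. It would then generate $x_0^Ra_ia_ib_jb_jy_0$, which is not in $L$. So some context in $F$ separates $c$ and $z$.

Every context of $c$ or of $z$ has the form $(x^Ra_i,b_jy)$, with $x$ and $y$ over $\Delta\cup\{\#\}$. By Definition 2(2), the separating context belongs to $C_L(k)$ for some $k\in K$. Then $a_ikb_j$ is a core, so $k=c$ or $k=z$. As $z\notin K$, we have $k=c$.

The context therefore accepts $c$ and rejects $z$. This means that $(x,y)\in\rho_1\setminus\rho_2$, and (2) completes the proof. ∎

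**Theorem 3.**

1. *For every computable function $f$ there is a congruential grammar $G$, with $t(G)\le|G|$, such that any table learner that learns $L(G)$ uses a context longer than $f(|G|)$, whatever the teacher does.*
2. *For every computable function $f$ there is such a grammar $G$ for which every teacher gives LearnCFG a counterexample longer than $f(|G|)$.*
3. *No algorithm, given a congruential target grammar and the dialogue so far, correctly answers all the equivalence queries of LearnCFG.*

*Proof.* Some solvable instance has all its solutions longer than $f(|G_{g,h}|)$. Otherwise a bounded search would decide the correspondence problem. Lemmas 7 and 8 now give (1).

By Theorem 1 of [3], LearnCFG halts with a correct hypothesis within $\pi(|G|,\ell)$ steps, for a fixed increasing polynomial $\pi$. No context that it writes is longer than its running time. By Lemma 6 we may apply (1) to it, with the function $k\mapsto\pi(k,f(k))$. We obtain $\pi(|G|,\ell)>\pi(|G|,f(|G|))$, which gives (2).

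For (3), suppose there were such an algorithm. Given $g$ and $h$, simulate its dialogue with LearnCFG on the target $G_{g,h}$, answering membership queries by parsing. The dialogue terminates. By Lemma 8, the instance has a solution if and only if some context in the final $F$ displays one. This would decide the correspondence problem. ∎

## 7 Sample Run

To illustrate Theorem 2, let $G_1$ be the Dyck grammar with productions $S\to\lambda\mid SS\mid AT$, $T\to SB$, $A\to a$ and $B\to b$. Its only rule rewrites $ab$ as $\lambda$. Let $G_2$ be the grammar for $\{a^nb^n\mid n\ge0\}$ in [3], whose only rule rewrites $aabb$ as $ab$.

We test the rule of $G_1$ in $L(G_2)$, where the irreducible strings are those that avoid $aabb$. The pair $(\lambda,ab)$ belongs to $R(\lambda)$ but not to $R(ab)$. So one of $ab$ and $abab$ is a counterexample, and parsing selects $abab$.

On the targets of Section 6, Theorem 1 likewise separates $c_{ij}$ from $a_ib_j$ quickly. Indeed, for any $e\in\Delta$ the context $(\#a_i,\,b_je\#)$ accepts $a_ib_j$ and rejects $c_{ij}$. But a table learner cannot use this context until $a_ib_j$ has appeared in a positive counterexample. Once the hypothesis generates all of $L''$, the teacher has no such counterexample to give. The learner has generalised correctly to the very strings that would have exposed its mistake.

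## 8 Discussion

Theorem 3 is consistent with Clark's theorem, but shows that its parameter $\ell$ can conceal an uncomputable cost. This cost is not a property of the languages. The targets are linear languages of small thickness, they have small correct tables by Corollary 1, and any wrong congruential hypothesis has a short counterexample by Theorem 2.

The closest earlier work is that of Kanazawa and Kappé [7], which builds on [5,6]. The rewriting system, the restriction to irreducible contexts, and the reduction of equivalence to congruence all come from there. Their automaton stores an arbitrary window of text and rewrites it, which accounts for its exponential size. Ours stores a product of five short substrings and guesses the derivation, and Proposition 1 then removes the guessing at polynomial cost.

Sénizergues [15] had already used the Friedman–Greibach algorithm to test partial confluence of basic length-reducing semi-Thue systems in polynomial time. The rules of a congruential grammar need be neither basic nor length-reducing: $ca$ may rewrite to $ac$, for example. A bound of the same shape as Theorem 2 is known for bisimilarity of simple grammars [16].

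Our results have some limits. The polynomials have large degree, and Theorems 1 and 2 assume that the grammars are congruential without checking it. Since $t(G)\le2^{|V|}$, equivalence is always decidable in exponential time, but we do not know whether it is decidable in time polynomial in size alone. In Theorem 3 the alphabet grows with the target.

Finally, we do not settle whether some other learner can work with congruential hypotheses only, which is the other alternative raised in [7]. By Theorem 2, each query of such a learner could be answered in time polynomial in the size and thickness of the target and the hypothesis.
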